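# Sequential rerandomization with shrinking groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2018) showed, under a normal approximation, that rerandomizing $2N$ units group by group multiplies the expected Mahalanobis distance of Morgan–Rubin rerandomization by $n_K/N$, the share of the last group. This gain is a constant factor: with $p$ covariates and $S$ rerandomizations, both distances have order $S^{-2/p}$. We show that the same procedure does far better, under the same enrollment schedule, when the units are divided into groups of geometrically decreasing size. The distance then decays exponentially in $S/p$ until the groups become too small, and no normality is needed. In the normal model with $p\to\infty$, the least $S$ that reduces the expected distance to $\nu p$ is asymptotically $2.47\,p(\nu-1-\log\nu)$, whereas any fixed number of groups requires $S$ exponential in $p$. For fixed $p$, continuous covariates and the exact randomization distribution, the factor $n_K/N$ can be replaced by $(\log_4S)/N$. No choice of group sizes or acceptance criteria improves this factor, even in its leading constant.

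## 1. Introduction

Rerandomization balances covariates by drawing treatment assignments until one passes a criterion fixed in advance (Morgan & Rubin, 2012). Its large-sample theory was developed by Li et al. (2018) and Wang & Li (2022). Its main cost is the number of draws, which grows exponentially with the number of covariates. Zhou et al. (2018) extended the method to units that enroll in groups. Their main result, Theorem 3 of that paper, says that at equal cost the sequential version is better by the factor $n_K/N$. It treats the group sizes as given and assumes that differences of covariate means are exactly normal.

Later work has mostly changed the sampler or addressed inference. Zhu & Liu (2023) reach the thresholds of Zhou et al. by switching pairs of units, and report sequential speed-ups of three to seven times in simulations. Lu et al. (2026) accelerate non-sequential rerandomization by a Metropolis–Hastings method. Li & Zhao (2026) study inference for a class of adaptive designs that includes sequential rerandomization. With groups of two units, the biased coin of Qin et al. (2016) attains a Mahalanobis distance of $O_p(1/N)$ for normal covariates, using order $N$ evaluations. To our knowledge, the best balance that sequential rerandomization can attain with a given number of draws has not been determined.

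We address this question by using a freedom that the experimenter always has: units that enroll together can be randomized in several consecutive groups. Section 2 sets out the framework. Section 3 proves a finite-sample bound that is exponential in the number of draws, Theorem 1, and shows that the formula of Zhou et al. holds without normality. Section 4 contains our two optimality results, Theorem 2 for many covariates and Theorem 3 for a fixed number. Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2. Sequential rerandomization with subdivided cohorts

Let $x_1,\dots,x_{2N}\in\mathbb R^p$ be the covariate vectors in order of enrollment, and let $X$ be the matrix with these columns. The units arrive in $L$ *cohorts* of sizes $2m_1,\dots,2m_L$, and each cohort must be assigned before the next one arrives. For randomization, they are divided into $K$ consecutive *groups* of prespecified sizes $2n_1,\dots,2n_K$. A grouping is *admissible* if every cohort is a union of groups. Zhou et al. (2018) take the groups to be the cohorts.

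Write $X_k$ for the covariates of group $k$, $X_{1:k}$ for those of the first $k$ groups, and $\operatorname{cov}(X_k)$ and $\operatorname{cov}(X_{1:k})$ for their sample covariance matrices. Put
$$n_{1:k}=n_1+\dots+n_k,\qquad t_k=n_{1:k}/N,\qquad \omega_k=n_k/N .$$

A tentative assignment $W_k^*\in\{0,1\}^{2n_k}$ is uniform among the vectors with $n_k$ ones. As in Zhou et al., an asterisk marks a tentative quantity and is dropped on acceptance. With $T_0=0$, define
$$Z_k^*=X_k(2W_k^*-1),\qquad T_k^*=T_{k-1}+Z_k^*,\qquad M_k^*=\frac{T_k^{*\top}\operatorname{cov}(X_{1:k})^{-1}T_k^*}{2n_{1:k}} .$$
Thus $M_k^*$ is the Mahalanobis distance between the two arms in the first $k$ groups. A generalized inverse is used if the matrix is singular. Given $X$, the vector $Z_k^*$ has mean zero and covariance $2n_k\operatorname{cov}(X_k)$.

A *design* consists of a grouping, constants $s_1,\dots,s_K\ge1$, and a criterion for each group. Tentative assignments for group $k$ are drawn independently until one is accepted. The criterion may be randomized and may depend arbitrarily on $X_{1:k}$, $W_1,\dots,W_{k-1}$ and $W_k^*$. Its acceptance probability, given $X$ and the earlier assignments, must be at least $1/s_k$. The *budget* $S=s_1+\dots+s_K$ therefore bounds the expected number of draws. For every nonnegative function $f$,
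$$E\{f(W_k)\mid X,W_1,\dots,W_{k-1}\}\le s_k\,E\{f(W_k^*)\mid X,W_1,\dots,W_{k-1}\}. \tag{1}$$

A *Mahalanobis design* uses the criterion of Zhou et al., which accepts the fraction $1/s_k$ of tentative assignments with the smallest $M_k^*$. We randomize at the threshold so that this fraction is exact. If $F_k$ is the conditional distribution function of $M_k^*$, then conditionally
$$M_k\ \text{ is distributed as }\ F_k^{-1}(U/s_k),\qquad U\text{ uniform on }(0,1). \tag{2}$$
The case $K=1$ is Morgan–Rubin rerandomization, whose final distance we denote by $M$.

In the *normal model*, all the sample covariance matrices equal one matrix $\Sigma$, and the tentative vectors $Z_k^*$ are independent $\mathcal N(0,2n_k\Sigma)$. In this model, with $p$ and $n_1,\dots,n_K$ fixed and $S\to\infty$, Zhou et al. (2018) prove that their allocation of the budget gives
$$E(M_K\mid X)\sim\frac{n_K}{N}E(M\mid X),\qquad E(M\mid X)\sim C_pS^{-2/p},\qquad C_p=\frac{2p}{p+2}\Gamma(p/2+1)^{2/p}. \tag{3}$$
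Among our results, only Theorem 2 uses the normal model.

Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the positive semidefinite order, and $v(r)$ is the volume of a ball of radius $r$ in $\mathbb R^p$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_p$ is the $\mathcal N(0,I_p)$ density.

## 3. Properties of shrinking groups

### 3.1 Exponential decay of the Mahalanobis distance

We begin with fixed covariates. Whatever their values, a constant fraction of the assignments of a group push the current imbalance toward zero.

**Lemma 1.** *Let $y,z_1,\dots,z_{2n}\in\mathbb R^p$, let $\sigma$ be uniform among the vectors in $\{-1,1\}^{2n}$ with sum zero, and let $Z=\sum_i\sigma_iz_i$ have covariance $V$. Then*
$$\operatorname{pr}\left\{|y+Z|^2\le|y|^2-(y^\top Vy)^{1/2}+64\operatorname{tr}V\right\}\ge1/32 .$$

*Proof.* See Appendix A.1.

To apply this repeatedly, we need the group covariances to be comparable. They need not be close to equal.

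**Condition 1.** For some $\lambda\ge1$ and every $k$, the matrix $\operatorname{cov}(X_{1:k})$ is nonsingular and
$$\lambda^{-1}\operatorname{cov}(X_{1:k})\preceq\operatorname{cov}(X_k)\preceq\lambda\operatorname{cov}(X_{1:k}).$$

**Theorem 1.** *Let $X$ be fixed and satisfy Condition 1. Let $\varepsilon>0$ and $d=1024\lambda^3p$. If a Mahalanobis design has $s_k\ge32$ and*
$$\omega_k\le(1-t_k+\varepsilon)/d\qquad(k=1,\dots,K), \tag{4}$$
*then every assignment that it can produce satisfies $M_K\le256\lambda^2p\,\varepsilon$.*

*Proof.* See Appendix A.2.

The theorem covers discrete as well as continuous covariates. Inequality (4) allows each group to take a fixed fraction of the remaining units, so few groups are needed.

**Proposition 1.** *Let $d\ge1$, let $b\ge1$ be an integer, and put $\varepsilon=2db/N$ and $b_0=\min(b,m_1,\dots,m_L)$. There is an admissible grouping that satisfies (4) and has*
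$$K\le L+5d\log(1+1/\varepsilon).$$
*Suppose further that $d=8192p$ and that the $x_i$ are independent and identically distributed with nonsingular covariance. Then this grouping satisfies Condition 1 with $\lambda=2$, except with probability at most*

(a) *$CLb_0^{-1/2}$, if $E|x_1|^3<\infty$, where $C$ depends only on the law of $x_1$;*

(b) *$e^{-b_0/C}$, if $x_1$ is normal and $b_0\ge C(p+\log L)$, where $C$ is an absolute constant.*

*Proof.* See Appendix A.3.

Taking $s_k=32$, we obtain $M_K\le256\lambda^2p\varepsilon$ from a budget of at most $32L+160d\log(1+1/\varepsilon)$. The distance thus decays exponentially in $S/p$ for as long as the groups are large enough for Condition 1. Decay of a faster order is impossible.

**Proposition 2.** *If the $x_i$ are independent and identically distributed nonsingular normal vectors and $p<2N-1$, then every design with budget $S$ satisfies*
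$$\operatorname{pr}(M_K\le\nu p)\le e^{S/e}(e\nu)^{p/2}\qquad(0<\nu<1).$$

*Proof.* See Appendix A.4.

**Remark 1.** Suppose that the covariates are normal, $L\le p$, every $m_l\ge Cp$, and $Cp^2/N\le\nu\le1/10$, for a large absolute constant $C$. By Theorem 1 and Propositions 1 and 2, the least budget giving $M_K\le\nu p$ with probability $3/4$ has order $p\log(1/\nu)$, uniformly in $p$, $N$ and $\nu$.

### 3.2 The expected Mahalanobis distance without normality

A small last group can be rerandomized so often that the acceptance probability is exponentially small in its size. The central limit theorem is then of no use, and we need a local estimate.

**Condition 2.** The dimension $p$ is fixed, and the $x_i$ are independent draws from a fixed law with a bounded density and $E|x_1|^3<\infty$.

By affine invariance, we take this law to have mean zero and covariance $I_p$.

**Lemma 2.** *Assume Condition 2. Let $\xi=(2n)^{-1/2}\sum_{i=1}^{2n}\sigma_ix_i$, with $\sigma$ as in Lemma 1 and independent of $X$. Let $n\to\infty$ and $r\to0$, with $r^p\ge4^{-(1-\delta)n}$ for a fixed $\delta\in(0,1)$. For all fixed $R,\eta>0$, with probability tending to one,*
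$$\operatorname{pr}(|y+\xi|\le r\mid X)\ge(1-\eta)\phi_p(y)v(r)\qquad\text{for all }|y|\le R .$$

*Proof.* See Appendix A.5.

The proof starts from the second moment method for random partitioning (Karmarkar et al., 1986; Turner et al., 2020). It then uses a few extra summands to pass from most targets $y$ to all targets, an idea found in work on random subset sums (Erdős & Rényi, 1965; Lueker, 1998). Becchetti et al. (2022) give a related multivariate covering result.

The next lemma is a bound in the opposite direction, valid for every criterion. Put
$$a(n,s)=2\,\Gamma(p/2+1)^{2/p}\,\frac nN\,s^{-2/p}.$$

**Lemma 3.** *Assume Condition 2, fix $u>0$, and take any sequence of designs with $N\to\infty$.*

(a) *If $n_K\to\infty$, then $\limsup\operatorname{pr}\{M_K\le u\,a(n_K,s_K)\}\le u^{p/2}$.*

(b) *If the budget is at most $S$ and $S\to\infty$, then $\limsup\operatorname{pr}\{M_K\le u\,a(\log_4S,S)\}\le u^{p/2}$.*

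*Proof.* See Appendix A.6.

Let $\bar T_k$ be the largest value of $|T_k|$ that has positive probability given $X$.

**Proposition 3.** *Assume Condition 2 and take a sequence of Mahalanobis designs with $N\to\infty$. The indices $k$ and $K$ may depend on $N$.*

(a) *If $n_k,s_k\to\infty$ and $\bar T_{k-1}=O_p(n_k^{1/2})$, then $\bar T_k=o_p(n_k^{1/2})$.*

(b) *If $s_K\to\infty$, $n_K\ge(1+\delta)\log_4s_K$ for a fixed $\delta>0$, and $\bar T_{K-1}=o_p(n_K^{1/2})$, then*
$$E(M_K\mid X)=\{1+o_p(1)\}\frac{n_K}{N}C_ps_K^{-2/p}.$$

*Proof.* See Appendix A.7.

Applying (a) to groups $1,\dots,K-1$ in turn, and then (b), extends (3) to the exact randomization distribution. The assertion about $M$ is the case $K=1$.

**Corollary 1.** *Assume Condition 2. Let $K$ be fixed and every $n_k/N$ be bounded away from zero. If every $s_k\to\infty$, $s_K\sim S$ and $n_K\ge(1+\delta)\log_4S$ for a fixed $\delta>0$, then both equivalences in (3) hold in probability for the Mahalanobis design.*

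## 4. Comparing shrinking groups with undivided cohorts and Morgan–Rubin rerandomization

We first compare the designs in the normal model. Our target is $E(M_K)\le\nu p$. Under the assumptions of Zhou et al. (2018, Theorem 2), this removes at least a fraction $1-\nu$ of the part of the estimator's variance that the covariates explain. Define
$$I(\nu)=\nu-1-\log\nu,\qquad \gamma=\max_{z\in\mathbb R}\frac{\phi(z)^2}{2\Phi(-z)}\approx0.2025 .$$
Let $z_*\approx0.612$ attain the maximum, and let $\alpha=\Phi(-z_*)\approx0.27$.

**Theorem 2.** *Consider the normal model and fix $\nu\in(0,1)$.*

(a) *Every design with $K$ groups and $E(M_K)\le\nu p$ has budget $S\ge K\exp\{pI(\nu)/(2K)\}$.*

(b) *Let $p\to\infty$, $N/p\to\infty$ and $L=o(p)$. The infimum $S_{\min}$ of the budgets of admissible designs with $E(M_K)\le\nu p$ satisfies*
$$S_{\min}\sim\frac{p\,I(\nu)}{2\gamma}.$$
*This value is attained asymptotically by a Mahalanobis design with acceptance probability $\alpha$ in every group. The lower bound also holds for inadmissible groupings.*

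*Proof.* See Appendix A.8.

For $\nu=0.1$, Morgan–Rubin rerandomization needs at least $e^{0.70p}$ draws, and sequential rerandomization of undivided cohorts needs at least $Le^{0.70p/L}$. For large $p$, subdivided cohorts need about $3.5p$.

**Remark 2.** The numbers $0.27$ and $0.202$ are the optimal success probability and progress rate of random search on a high-dimensional sphere function (Schumer & Steiglitz, 1968; Rechenberg, 1973). Exponential convergence through shrinking steps is also classical in that field; see Akimoto et al. (2018). Here $\omega_k^{1/2}$ acts as the step size. Our problem differs in that the steps are fixed in advance and their squares must sum to one, because every unit must be assigned. The lower bound uses the heat-kernel potential familiar from entropy-minimizing control of Brownian motion. Fiedler et al. (2026) use Brownian control for a different online balancing problem.

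We now fix $p$ and return to the exact randomization distribution. The groups cannot shrink indefinitely, and our key result identifies the best possible replacement for the factor $n_K/N$ in (3).

**Theorem 3.** *Assume Condition 2. Let $L$ be fixed, $\min_lm_l\to\infty$, $S/\log N\to\infty$ and $\log S=o(m_L)$. Let $M$ be the distance from Morgan–Rubin rerandomization with budget $S$.*

(a) *There is an admissible Mahalanobis design with budget $S$ such that*
$$E(M_K\mid X)=\{1+o_p(1)\}\frac{\log_4S}{N}\,E(M\mid X)=\{1+o_p(1)\}\frac{\log_4S}{N}\,C_pS^{-2/p}.$$

(b) *Every design with budget $S$, whatever its group sizes and criteria, has*
$$E(M_K)\ge\{1-o(1)\}\frac{\log_4S}{N}\,C_pS^{-2/p}.$$
*Moreover, for no fixed $\delta>0$ can such a design satisfy $E(M_K\mid X)\le(1-\delta)N^{-1}(\log_4S)E(M\mid X)$ with probability tending to one.*

*Proof.* See Appendix A.9.

With $L$ equal cohorts, the gain over Morgan–Rubin rerandomization therefore rises from $L$ to $N/\log_4S$. The gain is available even when all units enroll at once.

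**Remark 3.** The design in (a) first spends $O(\log N)$ draws on shrinking groups, which bring the imbalance within reach of a very small last group. Nearly the whole budget then goes to that group. Its contribution to the distance is proportional to its size, so it should be as small as possible. A group of $2n$ units has about $4^n$ assignments, and so it can make full use of $S$ draws only if $n$ is at least about $\log_4S$.

## 5. Discussion

### 5.1 Scope of the results

Our designs are instances of the procedure of Zhou et al. (2018), and their criteria are unchanged when the two arms are exchanged. The difference in means therefore remains unbiased, by Proposition 1 of that paper. We do not study its limiting distribution.

We have not optimized the constants in Theorem 1, and they are too large to guide practice. The grouping in Appendix A.8 is a more natural starting point for applications. Theorem 1 does not require exact quantiles, since its proof applies equally when the explicit bound (A1) is used as the threshold. The sharp constant in Theorem 2 is proved only in the normal model, and the exact rate of exponential decay for fixed $p$ remains open.

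### 5.2 Relation to other procedures

Under Condition 2, with $L$ fixed and growing cohorts, Theorem 1 and Proposition 1 give $M_K=O_p(b/N)$ from $O(\log N)$ draws, for any $b\to\infty$. This comes within an arbitrarily slowly growing factor of the rate that Qin et al. (2016) obtain from order $N$ evaluations. With $S$ of order $N$, Theorem 3 gives the smaller order $N^{-1-2/p}\log N$. Each draw is also cheap. The design of Theorem 3 generates $O(N+S\log S)$ individual treatment labels in expectation, against $2NS$ for Morgan–Rubin rerandomization.

Our lower bounds concern designs as defined in Section 2. They do not cover procedures that look ahead to later groups, revise earlier assignments, or use the covariates to build proposals. Such procedures can attain smaller imbalances when the units are available together (Krieger et al., 2019; Turner et al., 2020).

---

# Supplementary Material

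## Appendix A: Proofs

### A.1 Proof of Lemma 1

Centering the $z_i$ does not change $Z$, so assume that $\sum_iz_i=0$. Put $a_i=y^\top z_i$ and $A=y^\top Z$. Then
$$\tau^2:=E(A^2)=y^\top Vy=\frac{2n}{2n-1}\sum_ia_i^2 .$$

Generate $\sigma$ by pairing the units uniformly at random and giving each pair opposite signs by an independent fair coin. Given the pairing, $A$ is a Rademacher sum. Its conditional variance $B$ is the sum of the squared within-pair differences of the $a_i$. Hence $B\le2\sum_ia_i^2\le2\tau^2$ and $E(B)=\tau^2$, so that $E(A^4)\le3E(B^2)\le6\tau^4$.

The Paley–Zygmund inequality gives $\operatorname{pr}(A^2\ge\tau^2/4)\ge(3/4)^2/6=3/32$. By symmetry, $\operatorname{pr}(2A\le-\tau)\ge3/64$, which is also true when $\tau=0$. Markov's inequality gives $\operatorname{pr}(|Z|^2>64\operatorname{tr}V)\le1/64$. The result follows from $|y+Z|^2=|y|^2+2A+|Z|^2$. ∎

### A.2 Proof of Theorem 1

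Define
$$A_k=(2n_{1:k}-1)\operatorname{cov}(X_{1:k}),\qquad H_k=T_k^\top A_k^{-1}T_k,\qquad \rho_k=\frac{2n_k}{2n_{1:k}-1}\le2,$$
with $H_0=0$. Then $M_k=\{1-1/(2n_{1:k})\}H_k\le H_k$. By Condition 1, the covariance $V_k=2n_k\operatorname{cov}(X_k)$ of $Z_k^*$ satisfies $\lambda^{-1}\rho_kA_k\preceq V_k\preceq\lambda\rho_kA_k$.

Let $h_k=T_{k-1}^\top A_k^{-1}T_{k-1}$, and apply Lemma 1 after multiplying all vectors by $A_k^{-1/2}$. At least $1/32$ of the tentative assignments satisfy the bound below. Since $s_k\ge32$, every accepted assignment does too:
$$H_k\le h_k-(\rho_kh_k/\lambda)^{1/2}+64\lambda p\rho_k. \tag{A1}$$

For $k\ge2$, the total scatter matrix dominates the sum of the scatter matrices of its two parts, so
$$A_k\succeq A_{k-1}+(2n_k-1)\operatorname{cov}(X_k)\succeq A_{k-1}+\frac{\rho_k}{2\lambda}A_k .$$
Thus $h_k\le\{1-\rho_k/(2\lambda)\}H_{k-1}$, and this is trivially true for $k=1$. Dropping the square root in (A1) and using induction gives
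$$H_k\le128\lambda^2p\qquad\text{for all }k. \tag{A2}$$

Put $c=256\lambda^2$ and $B_k=cp(1-t_k+\varepsilon)$. We prove by induction that $H_k\le B_k$. If $t_k\le1/2$, this follows from (A2). If $t_k>1/2$, then $\omega_k\le\rho_k\le2\omega_k$, and $h_k\le B_{k-1}$ by the induction hypothesis. The function $h\mapsto h-(\omega_kh/\lambda)^{1/2}$ is convex, so (A1) yields
$$H_k\le\max\left\{0,\;B_{k-1}-(\omega_kB_{k-1}/\lambda)^{1/2}\right\}+cp\omega_k .$$
Since $d=4c\lambda p$, inequality (4) gives $B_{k-1}\ge B_k\ge4c^2\lambda p^2\omega_k$. The square root is therefore at least $2cp\omega_k$, and
$$H_k\le\max(cp\omega_k,\;B_{k-1}-cp\omega_k)=B_k .$$
Taking $k=K$ completes the proof. ∎

### A.3 Proof of Proposition 1

We count sizes in pairs of units and form the groups backward from the last unit. Suppose that $r$ pairs have been grouped, and let $u(r)=b+\lfloor r/(2d)\rfloor$. If at least $2u(r)$ pairs remain in the current cohort, its last $u(r)$ remaining pairs form a *regular* group. Otherwise all its remaining pairs form one *residual* group.

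There are $L$ residual groups, each of size at least $b_0$. Every group has size at most $2u(r)\le(r+2db)/d$, where $r=N-n_{1:k}$. This is (4).

Since $u(r)\ge(r+2db)/(4d)$, each regular group multiplies $r+2db$ by at least $1+1/(4d)$. The number of regular groups is therefore at most
$$\frac{\log(1+1/\varepsilon)}{\log\{1+1/(4d)\}}\le5d\log(1+1/\varepsilon).$$
Also, the $j$th regular group formed has size at least $(b/2)\{1+1/(4d)\}^{j-1}$.

For the probability bounds, standardize the $x_i$. Condition 1 holds with $\lambda=2$ if all eigenvalues of all the matrices $\operatorname{cov}(X_k)$ and $\operatorname{cov}(X_{1:k})$ lie in $[2^{-1/2},2^{1/2}]$. Let $q(n)$ be a decreasing upper bound on the probability that this fails for a sample of $2n$ units. Since $n_{1:k}\ge n_k$, the total failure probability is at most $2\sum_kq(n_k)$.

In case (a), we use the inequality $E|\sum_i\zeta_i|^{3/2}\le2\sum_iE|\zeta_i|^{3/2}$ for independent centered variables (von Bahr & Esseen, 1965). Apply it to the entries of $x_ix_i^\top-I_p$, and apply Chebyshev's inequality to the sample mean. This allows $q(n)=C'n^{-1/2}$. The lower bounds on the group sizes give $\sum_kn_k^{-1/2}\le C''(L+d)b_0^{-1/2}$, which proves (a).

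In case (b), $(2n-1)$ times the sample covariance is distributed as $G^\top G$, where $G$ is a $(2n-1)\times p$ standard normal matrix. The singular values of $G$ lie within $p^{1/2}+t$ of $(2n-1)^{1/2}$ except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). This allows $q(n)=2e^{-c'n}$ for $n\ge C'p$, with absolute constants. Then $\sum_kq(n_k)\le C''(L+d)e^{-c'b_0/2}$, which proves (b) for large enough $C$. ∎

### A.4 Proof of Proposition 2

Fix an assignment with $N$ treated units. Its Mahalanobis distance, divided by $2N-1$, is the squared length of the projection of its normalized sign vector onto the row space of the centered matrix $X$. This row space is a uniformly distributed $p$-dimensional subspace of the $(2N-1)$-dimensional space of vectors with sum zero.

For $\nu<1$, such a squared length is at most $\nu p/(2N-1)$ with probability at most $(\nu e^{1-\nu})^{p/2}$ (Dasgupta & Gupta, 2003, Lemma 2.2). By (1), given $X$, every assignment has probability at most $\prod_ks_k$ times its probability when all first draws are accepted. Hence $\operatorname{pr}(M_K\le\nu p)\le(e\nu)^{p/2}\prod_ks_k$. Finally, $s_k\le e^{s_k/e}$. ∎

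### A.5 Proof of Lemma 2

Let $f_j$ be the density of a sum of $j$ independent copies of $x_1-x_2$. Then $\|f_j\|_\infty\le\|f_1\|_\infty<\infty$. The local limit theorem for laws with a bounded density and finite covariance (Bhattacharya & Rao, 1976, Theorem 19.1) states that
$$\sup_z\left|(2j)^{p/2}f_j\{(2j)^{1/2}z\}-\phi_p(z)\right|\to0\qquad(j\to\infty). \tag{A3}$$

*Step 1: one target.* We show that if $r\to0$, $r^p\binom{2n}{n}\to\infty$ and $u_n\to u$, then
$$\operatorname{pr}(|u_n+\xi|\le r\mid X)/v(r)\to\phi_p(u)\quad\text{in probability}. \tag{A4}$$
For each fixed $\sigma$, the sum $\sum_i\sigma_ix_i$ has density $f_n$. By (A3), the mean of the left side of (A4) tends to $\phi_p(u)$.

For the second moment, take two independent sign vectors. Let $J$ count the units that are positive in the first and negative in the second. Then $J$ is hypergeometric, and $\operatorname{pr}(|J-n/2|>n^{2/3})\le2\exp(-2n^{1/3})$ by Hoeffding (1963).

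If $0<J<n$, the two unnormalized sums are $A+B$ and $A-B$, where $A$ and $B$ are independent with densities $f_{n-J}$ and $f_J$. The two values of $\xi$ thus have joint density
$$n^pf_{n-J}\{(n/2)^{1/2}(z+z')\}\,f_J\{(n/2)^{1/2}(z-z')\}.$$
By (A3), this tends to $\phi_p(z)\phi_p(z')$, uniformly in $z$, $z'$ and $|J-n/2|\le n^{2/3}$. For the other values with $0<J<n$, it is at most $n^p\|f_1\|_\infty^2$, so their total contribution to the second moment vanishes. The values $J\in\{0,n\}$ contribute $O[1/\{v(r)\binom{2n}n\}]=o(1)$. The second moment therefore tends to $\phi_p(u)^2$, and (A4) follows.

*Step 2: splitting the group.* Fix a small $\beta\in(0,\delta/2)$, and let $m=\lceil\beta n\rceil$. Generate $\sigma$ as follows. Permute the units uniformly at random, choose uniform balanced signs on the first $2(n-m)$, and give each of the last $m$ pairs opposite signs by an independent fair coin.

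It suffices to prove the lemma with the permutation fixed to be the identity. Indeed, by exchangeability, the expected fraction of permutations for which the conclusion fails then tends to zero. Averaging over permutations gives the lemma with $2\eta$ in place of $\eta$.

Write $\xi=\xi'+\xi''$, where $\xi'$ comes from the first $2(n-m)$ units and
$$\xi''=(2n)^{-1/2}\sum_{j=1}^m\epsilon_jD_j .$$
Here the $\epsilon_j$ are independent uniform signs, and the pair differences $D_j$ are independent with density $f_1$. Put $r'=(1-\beta)r$ and $h(u)=\operatorname{pr}(|u+\xi'|\le r'\mid X)/v(r')$. Let $\phi_p^\beta$ be the $\mathcal N\{0,(1-\beta)I_p\}$ density.

Because $\beta<\delta/2$, we have $r'^p\binom{2(n-m)}{n-m}\to\infty$. Step 1, after rescaling, shows that $h(u)\to\phi_p^\beta(u)$ in probability for each $u$. By Fubini's theorem and dominated convergence, the set
$$\mathcal B=\{u:\ |u|\le R+1,\ h(u)<(1-\beta)\phi_p^\beta(u)\}$$
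has volume $o_p(1)$. This set is independent of $D=(D_1,\dots,D_m)$.

*Step 3: the last pairs rarely concentrate on a small set.* Let $\ell=\lfloor m/2\rfloor$. We claim that there is a constant $C$ such that, for large $n$ and every Borel set $\mathcal A$,
$$\operatorname{pr}\left\{\operatorname{pr}(\xi''\in\mathcal A\mid D)>\beta\right\}\le\{C\operatorname{vol}(\mathcal A)\}^\ell. \tag{A5}$$

Draw $\ell$ independent copies of $\epsilon\in\{-1,1\}^m$. Call them *spread* if each has distance at least $m^{1/2}/2$ from the span of its predecessors. Let $P$ be the projection onto the orthogonal complement of that span. Given the predecessors, $\epsilon^\top P\epsilon$ has mean $\operatorname{tr}P\ge m/2$ and variance at most $2\operatorname{tr}P\le2m$. By Chebyshev's inequality, each distance requirement fails with conditional probability at most $32/m\le\beta/2$.

Let $\mathcal E$ be the event that the copies are spread and all $\ell$ resulting values of $\xi''$ lie in $\mathcal A$. Whenever $\operatorname{pr}(\xi''\in\mathcal A\mid D)>\beta$, successive conditioning gives $\operatorname{pr}(\mathcal E\mid D)\ge(\beta/2)^\ell$.

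Now fix a spread sequence, and take it as the rows of an $\ell\times m$ matrix $\Xi$. Then $\det(\Xi\Xi^\top)\ge(m/4)^\ell$. By the Cauchy–Binet formula, some $\ell\times\ell$ submatrix of $(2n)^{-1/2}\Xi$ has absolute determinant at least $2^{-m/2}\{m/(8n)\}^{\ell/2}$. Condition on the $D_j$ outside its columns. By a change of variables, the joint density of the $\ell$ values of $\xi''$ is at most
$$\|f_1\|_\infty^\ell\left\{2^{m/2}(8n/m)^{\ell/2}\right\}^p\le C_1^\ell ,$$
where we used $m\le3\ell$ and $n/m\le1/\beta$. Thus $\operatorname{pr}(\mathcal E)\le\{C_1\operatorname{vol}(\mathcal A)\}^\ell$. Comparing the two bounds proves (A5) with $C=2C_1/\beta$.

*Step 4: all targets.* Choose a $\beta r$-net of the ball $\{|y|\le R\}$ with $O(r^{-p})=O(4^n)$ points. Condition on $\mathcal B$, and apply (A5) to $\mathcal B-y'$ for each net point $y'$. Since $\ell\ge\beta n/3$ and $\operatorname{vol}(\mathcal B)=o_p(1)$, a union bound shows that, with probability tending to one,
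$$\operatorname{pr}(y'+\xi''\in\mathcal B\mid X)\le\beta\qquad\text{for every net point }y'.$$
Also $E(|\xi''|^2\mid X)\to p\beta$ in probability. Hence $\operatorname{pr}(|\xi''|>\beta^{1/4}\mid X)\le2p\beta^{1/2}$ with probability tending to one.

On these events, for any $|y|\le R$ with nearest net point $y'$,
$$
\begin{aligned}
\operatorname{pr}(|y+\xi|\le r\mid X)&\ge v(r')\,E\{h(y'+\xi'')\mid X\}\\
&\ge v(r)(1-\beta)^{p+1}(1-\beta-2p\beta^{1/2})\inf_{|u-y|\le2\beta^{1/4}}\phi_p^\beta(u).
\end{aligned}
$$
For small enough $\beta$, the last expression is at least $(1-\eta)v(r)\phi_p(y)$ for all $|y|\le R$. ∎

### A.6 Proof of Lemma 3

The vector $T_{K-1}$ is independent of $X_K$. For each fixed assignment $w$ of the last group, $T_{K-1}+X_K(2w-1)$ therefore has density at most $\|f_{n_K}\|_\infty$. By (1), the conditional probability of choosing $w$ is at most $\min\{1,s_K/\binom{2n_K}{n_K}\}$. Summing over $w$ gives
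$$\operatorname{pr}(|T_K|\le r)\le\min(s_K,4^{n_K})\,\|f_{n_K}\|_\infty\,v(r). \tag{A6}$$
By (A3), $\|f_n\|_\infty\sim(4\pi n)^{-p/2}$. If $r^2=2Nu\,a(n,s)$, then $v(r)=(4\pi nu)^{p/2}/s$.

For (a), take $(n,s)=(n_K,s_K)$. The right side of (A6) is at most $u^{p/2}+o(1)$.

For (b), take $(n,s)=(\log_4S,S)$ and fix $\eta\in(0,1)$. If $n_K\ge(1-\eta)\log_4S$, the right side of (A6) is at most $\{u/(1-\eta)\}^{p/2}+o(1)$. Otherwise it is at most $S^{-\eta}\|f_1\|_\infty(4\pi u\log_4S)^{p/2}=o(1)$. Now let $\eta\downarrow0$.

This proves both assertions with $|T_K|^2/(2N)$ in place of $M_K$. They carry over to $M_K$ because $\operatorname{cov}(X)\to I_p$ in probability and $u^{p/2}$ is continuous. ∎

### A.7 Proof of Proposition 3

(a) Let $r^p=\max(s_k^{-1/2},n_k^{-1})$, so that $r\to0$ and $s_kv(r)\to\infty$. Fix $R$, and work on the event $\bar T_{k-1}\le R(2n_k)^{1/2}$. By Lemma 2, outside an event of vanishing probability, more than a fraction $1/s_k$ of the tentative assignments have $|T_k^*|\le(2n_k)^{1/2}r$, for every possible $T_{k-1}$.

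The eigenvalues of $\operatorname{cov}(X_{1:k})$ lie in $[1/2,2]$ with probability tending to one. In that case every accepted assignment has $|T_k|\le2(2n_k)^{1/2}r$. Since $R$ is arbitrary, (a) follows.

(b) Write $a=a(n_K,s_K)$. The claim is that $E(M_K\mid X)/a\to p/(p+2)$ in probability.

Fix $u\in(0,1]$ and $\eta>0$, and define $r$ by $\phi_p(0)v(r)=(1+\eta)u/s_K$. Then
$$(n_K/N)\,r^2=a\{(1+\eta)u\}^{2/p}.$$
Since $s_K\le4^{n_K/(1+\delta)}$, Lemma 2 applies with a smaller value of $\delta$. The possible values of $(2n_K)^{-1/2}T_{K-1}$ tend to zero uniformly, in probability, and $\operatorname{cov}(X)\to I_p$ in probability. Hence, with probability tending to one, for every possible assignment of the earlier groups,
$$F_K^{-1}(u/s_K)\le(1+\eta)(n_K/N)r^2\le(1+\eta)^3a\,u^{2/p}.$$

Apply this at $u=1/j,2/j,\dots,1$. By (2) and the monotonicity of $F_K^{-1}$, with probability tending to one,
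$$E(M_K\mid X)\le(1+\eta)^3\,\frac aj\sum_{i=1}^j(i/j)^{2/p}.$$
As $j$ and $\eta$ are arbitrary, $E(M_K\mid X)/a\le p/(p+2)+o_p(1)$.

For the reverse inequality, let $\zeta=E\{\min(M_K/a,1)\mid X\}$. Then $0\le\zeta\le1$ and $\zeta\le p/(p+2)+o_p(1)$. Lemma 3(a) and Fatou's lemma give
$$\liminf E(\zeta)\ge\int_0^1(1-u^{p/2})\,du=\frac p{p+2}.$$
Together these facts imply that $\zeta\to p/(p+2)$ in probability. Since $E(M_K\mid X)/a\ge\zeta$, the claim follows. ∎

### A.8 Proof of Theorem 2

Put $y_k=(2N\Sigma)^{-1/2}T_k$. Then $y_k^*=y_{k-1}+\omega_k^{1/2}\xi$ with $\xi\sim\mathcal N(0,I_p)$, and $M_K=|y_K|^2$. Let $R=1/(1-\nu)$, and let $E_{k-1}$ denote expectation given the first $k-1$ accepted draws.

*Step 1: a potential, and part (a).* Let $\psi_k$ be the logarithm of the $\mathcal N\{0,(R-t_k)I_p\}$ density, and put $\Delta_k^*=\psi_k(y_k^*)-\psi_{k-1}(y_{k-1})$. By convolution of normal densities, $E_{k-1}\exp(\Delta_k^*)=1$. If $E(M_K)\le\nu p$, the accepted increments satisfy
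$$\sum_kE(\Delta_k)=\frac p2\log\frac{R}{R-1}-\frac{E(M_K)}{2(R-1)}\ge\frac p2I(\nu). \tag{A7}$$
By (1) and Jensen's inequality, $E(\Delta_k)\le\log s_k$. Since $\sum_k\log s_k\le K\log(S/K)$, part (a) follows.

*Step 2: the lower bound in (b).* The function $\exp(\Delta_k^*)\phi_p(\xi)$ is a probability density in $\xi$. Completing the square shows that it is the $\mathcal N\{\mu,(1-\theta)I_p\}$ density, for some $\mu$ and for $\theta=\omega_k/(R-t_{k-1})$. Thus $\Delta_k^*$ has the form
$$\Lambda=-\frac p2\log(1-\theta)+\frac{2\mu^\top\xi-|\mu|^2-\theta|\xi|^2}{2(1-\theta)} .$$
Let $\gamma_p$ be the supremum of $E(\Lambda^+)$ over $\mu\in\mathbb R^p$ and $0\le\theta<1$. By (1), $E(\Delta_k)\le s_k\gamma_p$, so (A7) gives $S\ge pI(\nu)/(2\gamma_p)$. It remains to prove that $\limsup\gamma_p\le\gamma$.

Take any sequence of parameters with $p\to\infty$, and put $w^2=|\mu|^2+p\theta^2/2$. Passing to a subsequence, assume that $w\to w_0\in[0,\infty]$. Since $x^+\le e^{x/2}$, a Gaussian integral gives
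$$E(\Lambda^+)\le E(e^{\Lambda/2})=\left\{1-\frac{\theta^2}{(2-\theta)^2}\right\}^{p/4}\exp\left\{-\frac{|\mu|^2}{4(2-\theta)}\right\}\le e^{-w^2/8}.$$
This tends to zero if $w_0=\infty$.

If $w_0<\infty$, then $\theta=O(p^{-1/2})$. Rotating $\mu$ onto the first axis, we have
$$\Lambda=-\frac{w^2}2+\frac{|\mu|\xi_1-\theta(|\xi|^2-p)/2}{1-\theta}+o(1).$$
The variables $\xi_1$ and $(|\xi|^2-p)/(2p)^{1/2}$ converge jointly to independent standard normals. Hence $\Lambda$ converges in distribution to $\mathcal N(-w_0^2/2,w_0^2)$, and it is bounded in $L^2$. With $z=w_0/2$, it follows that
$$E(\Lambda^+)\to w_0\phi(z)-\frac{w_0^2}{2}\Phi(-z)\le\frac{\phi(z)^2}{2\Phi(-z)}\le\gamma .$$

*Step 3: a grouping that attains the bound.* Put $\kappa=\phi(z_*)/\alpha$, so that $\alpha\kappa^2=2\gamma$. Define
$$g(t)=\frac{t}{R(R-t)},\qquad G(t)=\int_0^tg(u)\,du .$$
The function $g$ is increasing on $[0,1]$, and $G(1)=I(\nu)$. Starting from the first unit, make each group as large as possible subject to staying within one cohort and to
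$$G(t_k)-G(t_{k-1})\le\kappa^2/p. \tag{A8}$$

Since $N/p\to\infty$, the groups are nonempty for large $p$. Any group that does not end a cohort increases $G$ by at least $\kappa^2/p-g(1)/N$. Hence $K\le L+\{1+o(1)\}pI(\nu)/\kappa^2$. The Mahalanobis design with $s_k=1/\alpha$ therefore has budget at most $\{1+o(1)\}pI(\nu)/(2\gamma)$. The left side of (A8) is at least $\omega_k^2/(2R^2)$, so $\max_k\omega_k=O(p^{-1/2})$.

*Step 4: its expected distance.* Let $Q_k=|y_k|^2$. Among criteria with acceptance probability $\alpha$, the Mahalanobis criterion minimizes $E_{k-1}(Q_k)$. Compare it with the criterion that accepts when the component of $\xi$ along $y_{k-1}$ is at most $-z_*$, using any direction if $y_{k-1}=0$. This gives
$$E_{k-1}(Q_k)\le Q_{k-1}-2\kappa(\omega_kQ_{k-1})^{1/2}+\omega_k(p+1/\alpha). \tag{A9}$$

Let $q_k=pt_k(1-t_k/R)$, so that $q_0=0$ and $q_K=\nu p$. By (A8), $\kappa^2\ge p\omega_kg(t_{k-1})$, and hence $\kappa(\omega_kq_{k-1})^{1/2}\ge p\omega_kt_{k-1}/R$. For large $p$ and all $Q\ge0$, it follows that
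$$Q-2\kappa(\omega_kQ)^{1/2}\le\max(Q,q_{k-1})-2p\omega_kt_{k-1}/R. \tag{A10}$$
This is immediate for $Q\ge q_{k-1}$. On $[0,q_{k-1}]$ the left side is convex and the right side is constant, so only $Q=0$ remains to be checked. There the inequality holds once $2\omega_k\le R-1$.

Put $\eta_k=Q_k-E_{k-1}(Q_k)$ and $e_k=\omega_k/\alpha+p\omega_k^2/R$. Since
$$q_k-q_{k-1}=p\omega_k-2p\omega_kt_{k-1}/R-p\omega_k^2/R,$$
inequalities (A9) and (A10) give $Q_k-q_k\le(Q_{k-1}-q_{k-1})^++e_k+\eta_k$. Iterating,
$$(Q_K-q_K)^+\le\sum_ke_k+2\max_k|\eta_1+\dots+\eta_k| .$$

The first term is $O(p^{1/2})$. For the second, (1) gives
$$E_{k-1}(\eta_k^2)\le\alpha^{-1}\operatorname{var}(Q_k^*\mid y_{k-1})=\alpha^{-1}(4\omega_kQ_{k-1}+2p\omega_k^2).$$
Truncation lowers the mean, so $E(Q_k)\le pt_k\le p$, and therefore $\sum_kE(\eta_k^2)\le6p/\alpha$. Doob's inequality now yields $E(M_K)\le\nu p+O(p^{1/2})$.

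Applying this construction with any fixed $\nu'<\nu$ gives $E(M_K)\le\nu p$ for large $p$. Letting $\nu'\uparrow\nu$ completes the proof. ∎

### A.9 Proof of Theorem 3

Since $\log S=o(N)$, Proposition 3(b) with $K=1$ gives
$$E(M\mid X)=\{1+o_p(1)\}C_pS^{-2/p}. \tag{A11}$$

(a) Fix $\delta>0$, and let $n=\lceil(1+\delta)\log_4S\rceil$. Take $n_{K-1}=n_K=n$. For large $N$, both groups fit in the last cohort. Divide the first $N'=N-2n$ pairs according to Proposition 1, with $d=8192p$ and $b=n$. This produces $K-2=O(\log N)$ groups. Set
$$s_1=\dots=s_{K-2}=32,\qquad s_{K-1}=S^{1/2},\qquad s_K=S-S^{1/2}-32(K-2).$$
Then $s_K\sim S$, because $S/\log N\to\infty$.

Here $b_0=\min(n,m_1,\dots,m_{L-1},m_L-2n)\to\infty$. By Proposition 1(a), the first $K-2$ groups satisfy Condition 1 with $\lambda=2$, with probability tending to one. On that event, Theorem 1 applied to these groups gives $M_{K-2}\le2048\,p\,d\,n/N'$ for every possible assignment. Since $\operatorname{cov}(X_{1:K-2})\to I_p$ in probability, we obtain $\bar T_{K-2}=O_p(n^{1/2})$.

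Proposition 3(a) then gives $\bar T_{K-1}=o_p(n^{1/2})$, and Proposition 3(b) gives
$$E(M_K\mid X)=\{1+\delta+o_p(1)\}\frac{\log_4S}{N}C_pS^{-2/p}.$$
This holds for every fixed $\delta>0$. By a diagonal argument, it also holds along a deterministic sequence $\delta\to0$ that decreases slowly enough. Together with (A11), this proves (a).

(b) Let $a_0=a(\log_4S,S)$, so that $a_0\,p/(p+2)=N^{-1}(\log_4S)C_pS^{-2/p}$. Lemma 3(b) and Fatou's lemma give
$$\liminf E\{\min(M_K/a_0,1)\}\ge\int_0^1(1-u^{p/2})\,du=\frac p{p+2}, \tag{A12}$$
which implies the first assertion.

Suppose that the inequality in the second assertion held with probability tending to one. By (A11), the variable $E\{\min(M_K/a_0,1)\mid X\}$ would be at most $(1-\delta)p/(p+2)+o_p(1)$. This variable is bounded by one, so taking expectations would contradict (A12). ∎
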